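# ON THE NECESSITY OF THE CLOSURE CONDITION IN SUBDIFFERENTIAL CALCULUS FOR SUPREMUM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The formula of Hantoute, López, and Zălinescu for the subdifferential of a supremum $\psi$ of convex functions holds under a closure condition, which Li and Ng stated to be also necessary in Banach spaces. Their argument requires $\psi$ to be lower semicontinuous. We show that without this hypothesis the statement fails in every infinite-dimensional locally convex space, and we characterize the functions $\psi$ for which it holds for every family with supremum $\psi$. In Banach spaces we prove necessity, in a local and stronger form, whenever $\psi$ is Borel and its domain is closed and has closed affine hull. Among closed domains, the assumption on the affine hull is sharp.

## 1. Introduction

Let $\{f_i:i\in I\}$ be an arbitrary family of proper convex functions on a real Hausdorff locally convex space $X$, and put

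$$\psi:=\sup_{i\in I}f_i,\qquad \psi_{\rm cl}:=\sup_{i\in I}\operatorname{cl}f_i,$$

where $\operatorname{cl}$ denotes the lower semicontinuous (lsc) hull. Both $\psi$ and $\psi_{\rm cl}$ are assumed throughout to be proper. The problem of recovering $\partial\psi$ from the data $f_i$ goes back to Valadier [14], Brøndsted [1], and others; see [6] for a full account. Hantoute, López, and Zălinescu [9] proved that the condition

$$\operatorname{cl}\psi=\psi_{\rm cl}\quad\text{on }X\tag{1.1}$$

implies the formula

$$\partial\psi(x)=\bigcap_{L\in\mathcal F_x,\ \epsilon>0}\operatorname{cl}\Big(\operatorname{co}\bigcup_{i\in I_\epsilon(x)}\partial_\epsilon f_i(x)+\mathrm N_{L\cap\operatorname{dom}\psi}(x)\Big)\quad\text{for each }x\in\operatorname{dom}\psi.\tag{1.2}$$

Here $I_\epsilon(x):=\{i:f_i(x)\ge\psi(x)-\epsilon\}$, and $\mathcal F_x$ consists of the finite-dimensional subspaces through $x$. Li and Ng [11, Theorem 3.1] weakened (1.1) to a condition equivalent to

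$$\operatorname{cl}\psi=\psi_{\rm cl}\quad\text{on }\operatorname{dom}\psi,\tag{1.3}$$

and stated that (1.2) implies (1.3) when $X$ is a Banach space.

The sufficiency half has since been developed in several directions. Correa, Hantoute, and López [4] extended it to the sum of a supremum and a convex function; see also Pérez-Aros [13]. The closure condition can be avoided by replacing $f_i$ with $f_i+\delta_{L\cap\operatorname{dom}\psi}$ [5]. Caro and Hantoute [3] replaced the normal cones by weighted $\epsilon$-subdifferentials of the nonactive data.

This paper concerns the necessity half. Its proof in [11] uses [17, Theorem 3.1.4], a result of Brøndsted–Rockafellar type for lsc functions. It therefore covers only lsc suprema, although (1.3) is a restriction only when the data are not lsc. We know of no earlier treatment of the remaining case. Our results are as follows.

- In every infinite-dimensional $X$ there is a family of two functions that satisfies (1.2) but not (1.3) (Example 3.1). Thus the Banach space assertion of [11, Theorem 3.1] is false as stated.
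- Let $X$ be a Banach space, let $\psi$ be Borel, and let $\operatorname{dom}\psi$ and its affine hull be closed. Then (1.2) and (1.3) are equivalent. Both hold as soon as the right-hand side of (1.2) is *nonempty* wherever the left-hand side is, and these equivalences are valid on each open set separately. This is a special case of our main result, Theorem 3.1.
- In any $X$, the implication (1.2)$\Rightarrow$(1.3) holds for all families with supremum $\psi$ if and only if $\operatorname{cl}\psi$ agrees on $\operatorname{dom}\psi$ with the supremum of the tangents of $\psi$ (Theorem 3.2).
- For a nonempty convex set $D$ in a Banach space, the implication holds for all $\psi$ with domain $D$ if and only if $D$ is finite dimensional. If $D$ is closed, it holds for all Borel $\psi$ with domain $D$ if and only if $\operatorname{aff}D$ is closed (Corollary 3.3).

The second result applies, for instance, to every Borel convex function whose domain is the set of probability densities in $L^1[0,1]$. There neither semicontinuity nor a relative interior point is available. The same method shows that (1.2) needs no closure hypothesis when $X$ is a Banach space, $I$ is countable, and $\psi$ is Borel and finite on a closed convex set with affine hull $X$ (Corollary 3.4).

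Section 2 contains an existence theorem for subgradients without semicontinuity and an evaluation of the right-hand side of (1.2). The main results and the examples are in section 3.

## 2. Notations and preliminary results

We follow the notation of [11, 17]. The dual $X^*$ carries the weak* topology unless a norm is mentioned. We write $\delta_Z$, $\sigma_Z$, and $\mathrm N_Z(x)$ for the indicator function, support function, and normal cone of a set $Z$. For a proper convex function $f$, a point $x\in\operatorname{dom}f$, and $\epsilon\ge0$,

$$\partial_\epsilon f(x):=\{x^*\in X^*: f(x)+\langle x^*,y-x\rangle\le f(y)+\epsilon\ \text{ for each }y\in X\}.$$

This set is taken to be empty outside $\operatorname{dom}f$, and $\partial f:=\partial_0f$.

A *tangent* of $f$ at $x$ is a function $f(x)+\langle x^*,\cdot-x\rangle$ with $x^*\in\partial f(x)$. The supremum of all tangents of $f$ is denoted by $f^\cup$, with $f^\cup\equiv-\infty$ if there are none (cf. [2, 15]). Clearly $f^\cup\le\operatorname{cl}f$, and $f(x)=\operatorname{cl}f(x)$ whenever $\partial f(x)\neq\varnothing$.

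We shall use the sum rule $\partial(f+g)=\partial f+\partial g$, valid for proper convex $f,g$ when $g$ is finite and continuous at a point of $\operatorname{dom}f$ [17, Theorem 2.8.7]. We also need the following theorem of Brøndsted and Rockafellar [2, Theorem 2]. It fails in incomplete normed spaces; see [16] for a simple example.

**Lemma 2.1.** *If $f$ is a proper lsc convex function on a Banach space, then $f^\cup=f$.*

Our counterexamples use the familiar fact that a convex function may jump upward on faces of its domain.

**Lemma 2.2.** *Let $\varnothing\ne E\subseteq E'$ be convex sets such that $(1-t)w+tz\in E$ whenever $w\in E'$, $z\in E$, and $0<t\le1$. Let $g\le f$ be convex functions on $E'$, with $g$ finite. Define $\varphi$ to be $g$ on $E$, $f$ on $E'\setminus E$, and $+\infty$ elsewhere. Then $\varphi$ is proper and convex, and $\operatorname{cl}\varphi\le g$ on $E'$.*

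*Proof.* Consider an inner point of a segment in $E'$. If it lies in $E$, the convexity inequality follows from that of $g$ and from $g\le\varphi$. Otherwise neither endpoint lies in $E$, and it follows from that of $f$. For the last assertion, let $t\downarrow0$ in $\varphi((1-t)w+tz)\le(1-t)g(w)+tg(z)$. □

For a nonempty convex set $D$, the lemma applies to the following two pairs:

$$E=D_y:=\{(1-s)w+sy:\ w\in D,\ 0<s\le1\},\qquad E'=D\qquad(y\in D);\tag{2.1}$$

$$E=D+(0,\infty)e,\qquad E'=D+[0,\infty)e\qquad(e\notin\operatorname{span}(D-D)).\tag{2.2}$$

In (2.2) we have $E'\setminus E=D$.

### 2.1. Subgradients and Borel majorants

In this subsection $X$ is a Banach space, not necessarily separable, with closed unit ball $\mathbf B$. For a proper convex function $F$ we consider the following condition.

> **(M)** There is a closed convex set $C$ such that $\operatorname{aff}C$ is closed and contains $\operatorname{dom}F$, and $F\le h$ on $C$ for some Borel function $h:C\to\mathbb R$.

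Condition (M) holds if $F$ is Borel and $\operatorname{dom}F$ is closed with closed affine hull. It also holds if $\operatorname{dom}F$ is finite dimensional, with $C$ a simplex of maximal dimension in $\operatorname{dom}F$ and $h$ a constant. After a translation we may assume in (M) that $0\in C$. We may then replace $C$ by $C\cap\mathbf B$, which has the same affine hull.

The next lemma is the usual convex series argument; cf. [10].

**Lemma 2.3.** *Let $C$ be a bounded closed convex set containing $0$, and let $Z:=\operatorname{cl}(\operatorname{span}C)$. The following are equivalent:* (i) $\operatorname{span}C=Z$; (ii) $\operatorname{cl}(C-C)$ *is a neighborhood of $0$ in $Z$;* (iii) $C-C$ *is a neighborhood of $0$ in $Z$.*

*Proof.* The set $C-C$ is convex and symmetric, and $\operatorname{span}C=\bigcup_n n(C-C)$. So (iii) implies (i), and (i) implies (ii) by Baire's theorem. Suppose that $\operatorname{cl}(C-C)\supseteq Z\cap2\rho\mathbf B$, and let $u_0\in Z\cap\rho\mathbf B$. Choose recursively $d_n\in C-C$ such that $u_n:=2u_{n-1}-d_n\in\rho\mathbf B$. Then $u_0=\sum_{n\ge1}2^{-n}d_n\in C-C$. □

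A Borel majorant gives no evident bound for $F$ on a relatively open part of $C$. The following lemma provides a substitute. Its proof adapts the classical category and reflection argument for convex functions (see [12]) to order intervals of $\ell^1(C)$.

**Lemma 2.4.** *Let $F$ satisfy* (M) *with $C$ bounded and $0\in C$, and put $Y:=\operatorname{span}C$. Let $P$ be the positive cone of $\ell^1(C)$, and let $Tz:=\sum_{k\in C}z_k\,k$. Then there are $c\in\mathbb R$, $\rho>0$, and a bounded set $V\subseteq P$ with the following properties.*

(V1) *$Tv\in C$ and $F(Tv)\le c$ for each $v\in V$.*

(V2) *If $v_0,v_1,\ldots\in V$ have nondecreasing supports, $t_n\ge0$, and $\sum t_n=1$, then $\sum t_nv_n\in V$.*

(V3) *For each countable $S\subseteq C$ and each $u\in Y\cap\rho\mathbf B$, there are $v,v'\in V$ whose supports contain $S$ and which satisfy $u=Tv-Tv'$.*

*Proof.* The bounded operator $T$ maps $\Omega:=\{z\in P:\|z\|<1\}$ into $C$. The Borel sets $\{z\in\Omega:h(Tz)\le c\}$, $c\in\mathbb N$, cover $\Omega$, which is open in the complete metric space $P$. One of them is nonmeager, and it has the Baire property. Hence there are $c$, a ball

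$$W:=\{z\in P:\|z-z^0\|<2r\}\subseteq\Omega\qquad(z^0\in P,\ r>0),$$

and dense open subsets $O_n$ of $W$ such that $F\circ T\le c$ on $\bigcap_nO_n$.

Call $q\in W$ *simple* if it has finite support and rational coordinates. Call $z\in P$ *saturated* if, for each simple $q$ with $\operatorname{supp}q\subseteq\operatorname{supp}z$, each $n$, and each $\epsilon>0$, there is $w\in O_n$ with

$$\|w-q\|<\epsilon\quad\text{and}\quad w_k\le\epsilon z_k\ \text{ for each }k\notin\operatorname{supp}q.\tag{2.3}$$

Let $V$ be the set of saturated $z$ with $\|z-z^0\|\le r$.

[(V1)]. Let $z\in V$. Then $z\in\Omega$, so $Tz\in C$. Put

$$\Sigma:=\{w:0\le w\le2z\},\qquad\Sigma':=\Sigma\cap W\cap(2z-W).$$

The set $\Sigma'$ contains $z$, is open in the complete space $\Sigma$, and is invariant under the isometry $w\mapsto2z-w$.

We claim that each $O_n\cap\Sigma'$ is dense in $\Sigma'$. Given $w'\in\Sigma'$, there are simple $q$ arbitrarily close to $w'$ such that $q_k<w'_k\le2z_k$ on $\operatorname{supp}q$. For such $q$ and small $\epsilon$, the point $w$ in (2.3) lies in $\Sigma$. It lies in $\Sigma'$ once it is close enough to $w'$. This proves the claim. By Baire's theorem, there is $w$ such that both $w$ and $2z-w$ belong to $\bigcap_nO_n$. Convexity gives $F(Tz)\le c$.

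[(V2)]. Put $z:=\sum t_jv_j$. Clearly $\|z-z^0\|\le r$. A finite subset of $\operatorname{supp}z$ is contained in $\operatorname{supp}v_j$ for some $j$ with $t_j>0$. Applying (2.3) to $v_j$, with $\epsilon t_j$ in place of $\epsilon$, shows that $z$ is saturated.

[(V3)]. By Lemma 2.3 there is $\rho>0$ with $Y\cap\rho\mathbf B\subseteq\frac r2(C-C)$. Write $u=\frac r2(k-k')$ with $k,k'\in C$. For each simple $q$ and all $n,j\in\mathbb N$, fix $w(q,n,j)\in O_n$ within distance $2^{-j}$ of $q$. By countably many enlargements we obtain a countable set

$$S'\supseteq S\cup\operatorname{supp}z^0\cup\{k,k'\}$$

that contains $\operatorname{supp}w(q,n,j)$ whenever it contains $\operatorname{supp}q$.

List the pairs $(q,n)$ with $q$ simple and $\operatorname{supp}q\subseteq S'$ as $(q^j,n_j)$, $j\ge1$, repeating each pair infinitely often. Put $w^j:=w(q^j,n_j,j)$. Choose $p^0\in P$ with support $S'$, and set

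$$p:=p^0+\sum_{j\ge1}j\,|w^j-q^j|\in P.$$

Then $\operatorname{supp}p=S'$. If $\theta>0$, every $z\ge\theta p$ with support $S'$ is saturated, because $w^j_l\le z_l/(\theta j)$ for $l\notin\operatorname{supp}q^j$. Take $\theta$ with $\theta\|p\|\le r/2$, and let $\mathbf 1_k$ denote the unit vector at $k$. Then

$$v:=z^0+\theta p+\tfrac r2\mathbf 1_k,\qquad v':=z^0+\theta p+\tfrac r2\mathbf 1_{k'}$$

are as required. □

We now obtain subgradients. The iteration below is modeled on the usual proof of Ekeland's principle [7], with (V1) and (V2) taking the place of lower semicontinuity. It leads to Gale's bounded steepness criterion [8].

**Proposition 2.5.** *Let $F$ be a proper convex function on a Banach space that satisfies* (M) *and has a continuous affine minorant. Then there is a bounded convex set $K$, on which $F$ is bounded above, with the following property. For each $y\in\operatorname{cl}(\operatorname{dom}F)$ and each $\delta\in(0,1)$, there are $s\in[0,\delta]$ and $k\in K$ such that*

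$$\partial F((1-s)y+sk)\neq\varnothing.$$

*Proof.* We may assume that Lemma 2.4 applies. Put $K:=\{k\in C:F(k)\le c\}$, so that $T(V)\subseteq K$. For $x\in X$, $\tau\ge0$, and $v\in V$, write

$$[x,\tau,v]:=e^{-\tau}x+(1-e^{-\tau})Tv.$$

Suppose first that $y\in\operatorname{dom}F$. Let $m\in\mathbb R$ be a lower bound for $F$ on the bounded set $\operatorname{co}(K\cup\{y\})$. Fix $\lambda>0$ with $F(y)-m\le\lambda\delta$.

Start with $x_0:=y$ and $S_0:=\varnothing$. Given $x_n$ and a countable set $S_n$, let $M_n$ be the set of points $x'=[x_n,\tau,v]$ with

$$\tau\ge0,\qquad v\in V,\qquad\operatorname{supp}v\supseteq S_n,\qquad F(x')\le F(x_n)-\lambda\tau.\tag{2.4}$$

By (V3), $x_n\in M_n$, and inductively $M_n\subseteq\operatorname{co}(K\cup\{y\})$. Choose $(\tau_n,v_n)$ as in (2.4) such that $x_{n+1}:=[x_n,\tau_n,v_n]$ satisfies

$$F(x_{n+1})\le\inf_{M_n}F+2^{-n},\tag{2.5}$$

and put $S_{n+1}:=\operatorname{supp}v_n$. The values $F(x_n)$ decrease to some $\alpha\ge m$, and the tails $\theta_n:=\sum_{j\ge n}\tau_j$ satisfy

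$$\lambda\theta_n\le F(x_n)-\alpha.\tag{2.6}$$

Since $e^{-\theta_{n+1}}x_{n+1}=e^{-\theta_n}x_n+(e^{-\theta_{n+1}}-e^{-\theta_n})Tv_n$, the point

$$x:=e^{-\theta_n}x_n+\sum_{j\ge n}(e^{-\theta_{j+1}}-e^{-\theta_j})Tv_j$$

does not depend on $n$. Put $S:=\bigcup_nS_n$. By (V2), $x=[x_n,\theta_n,\bar v_n]$ for some $\bar v_n\in V$ with support in $S$ (take $\bar v_n=v_n$ if $\theta_n=0$). Hence $F(x)\le e^{-\theta_n}F(x_n)+(1-e^{-\theta_n})c$. Letting $n\to\infty$ gives $m\le F(x)\le\alpha$.

We claim that

$$F([x,\tau,v])>F(x)-\lambda\tau\quad\text{whenever }\tau>0,\ v\in V,\ \operatorname{supp}v\supseteq S.\tag{2.7}$$

Suppose that this fails for $x':=[x,\tau,v]$. We have $x'=[x_n,\theta_n+\tau,w_n]$, where $w_n$ is a convex combination of $\bar v_n$ and $v$ with positive weight on $v$. By (V2), $w_n\in V$, and its support contains $S$. By (2.6),

$$F(x')\le\alpha-\lambda\tau\le F(x_n)-\lambda(\theta_n+\tau).$$

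Thus $x'\in M_n$ for every $n$. Now (2.5) yields $\alpha\le\alpha-\lambda\tau+2^{-n}$ for every $n$, which is impossible. This proves (2.7).

Let $z\in\operatorname{dom}F$, $z\ne x$, and put $\beta:=\rho/\|z-x\|$. Since $\operatorname{dom}F\subseteq Y$, (V3) gives $v,v'\in V$ with supports containing $S$ and $\beta(z-x)=Tv-Tv'$. For small $t>0$,

$$(1-t)x+tTv=(1-t\beta-t)x+t\beta z+tTv'$$

is a convex combination. Therefore, by (2.7),

$$\lambda\log(1-t)<t\beta(F(z)-F(x))+t(c-m).$$

Dividing by $t$ and letting $t\downarrow0$, we obtain

$$F(z)\ge F(x)-\gamma\|z-x\|,\qquad\gamma:=(\lambda+c-m)/\rho.$$

So $x$ minimizes $F+\gamma\|\cdot-x\|$, and $\partial F(x)\neq\varnothing$ by the sum rule. Moreover, $x=(1-s)y+sT\bar v_0$ with $s=1-e^{-\theta_0}\le\theta_0\le\delta$.

Finally, let $y\in\operatorname{cl}(\operatorname{dom}F)\subseteq Y$, and put $\delta':=\delta/2$. Choose $y_0\in\operatorname{dom}F$ with $\|y-y_0\|\le\rho\delta'$. By (V3), $y-y_0=\delta'(k-k')$ for some $k,k'\in K$. Then

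$$y':=\frac{y+\delta'k'}{1+\delta'}=\frac{y_0+\delta'k}{1+\delta'}\in\operatorname{dom}F.$$

Since $K$ is convex, the case already proved, applied to $y'$ and $\delta'$, gives a point of the required form. □

### 2.2. Supremum functions

We return to a general locally convex space $X$. As in [11], $(D,F)$ is an *associate pair* for $\{f_i:i\in I\}$ if $D$ is a convex subset of $\operatorname{dom}\psi_{\rm cl}$ and $F=\psi+\delta_D$ is proper. The basic example is $(\operatorname{dom}\psi,\psi)$. For every such pair,

$$\psi_{\rm cl}\le\operatorname{cl}F\le F.\tag{2.8}$$

In particular, $F$ has a continuous affine minorant. Fix $\eta>0$, and for $x\in D$ set

$$H(x):=\bigcap_{L\in\mathcal F_x,\ \epsilon>0}\operatorname{cl}\Big(\operatorname{co}\bigcup_{i\in I_\epsilon(x)}\partial_{\eta\epsilon}f_i(x)+\mathrm N_{L\cap D}(x)\Big).$$

The next identity is a primal form of the epigraphical criterion in [11, Theorem 3.1]. We include a short direct proof.

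**Lemma 2.6.** *For each $x\in D$,*

$$H(x)=\{x^*\in X^*:\ F(x)+\langle x^*,y-x\rangle\le\psi_{\rm cl}(y)\ \text{ for each }y\in D\}.\tag{2.9}$$

*Proof.* If $F(x)=+\infty$, both sides are empty. So let $F(x)=\psi(x)$ be finite, and put $A_\epsilon:=\bigcup_{i\in I_\epsilon(x)}\partial_{\eta\epsilon}f_i(x)$. For $z^*\in A_\epsilon$, the continuous affine function $\psi(x)-(1+\eta)\epsilon+\langle z^*,\cdot-x\rangle$ minorizes some $f_i$, and hence $\psi_{\rm cl}$. Thus

$$\sigma_{A_\epsilon}(y-x)\le\psi_{\rm cl}(y)-\psi(x)+(1+\eta)\epsilon\quad\text{for each }y\in D.\tag{2.10}$$

Taking $L=\operatorname{span}\{x,y\}$ and letting $\epsilon\downarrow0$ gives the inclusion "$\subseteq$".

Conversely, let $x^*$ belong to the right-hand side of (2.9). Subtracting $\psi(x)+\langle x^*,\cdot-x\rangle$ from all the data, we may assume that $x^*=0$, $\psi(x)=0$, and $\psi_{\rm cl}\ge0$ on $D$.

Fix $\epsilon>0$ and $y\in D$. An improper lsc convex function takes no finite value. Hence, on $D$, $\psi_{\rm cl}$ is the supremum of the continuous affine minorants of the $f_i$. For each $t\in(0,1)$ we can therefore find $i\in I$ and a continuous affine $a\le f_i$, with linear part $z^*$, such that $a(x+t(y-x))\ge-t^2$. Since $a(x)\le f_i(x)\le0$ and $a(y)\le\psi_{\rm cl}(y)$, it follows that

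$$\langle z^*,y-x\rangle\ge-t,\qquad(1-t)a(x)\ge-t^2-t\psi_{\rm cl}(y).$$

For small $t$ we get $a(x)\ge-\min\{\epsilon,\eta\epsilon\}$, so that $i\in I_\epsilon(x)$ and $z^*\in\partial_{\eta\epsilon}f_i(x)$. Consequently $A_\epsilon\neq\varnothing$ and $\sigma_{A_\epsilon}(y-x)\ge0$.

Let $L\in\mathcal F_x$ and $Q:=\operatorname{cone}(L\cap D-x)$. By the above and (2.10), $\sigma_{A_\epsilon}$ is finite and nonnegative on $Q$. If $u\in\operatorname{cl}Q$, $v\in\operatorname{ri}Q$, and $t>0$, then $u+tv\in Q$, and so $0\le\sigma_{A_\epsilon}(u)+t\sigma_{A_\epsilon}(v)$. Thus $\sigma_{A_\epsilon}\ge0$ on $\operatorname{cl}Q$. The support function of $\operatorname{co}A_\epsilon+\mathrm N_{L\cap D}(x)$ is $\sigma_{A_\epsilon}+\delta_{\operatorname{cl}Q}\ge0$. Hence the weak* closure of this set contains $0$. □

## 3. Subdifferentials of supremum functions

In the main theorem below, part (i) restates the criterion of [11], and part (iii) localizes what the necessity proof in [11] establishes. The principal new assertion is part (iv), which assumes no semicontinuity and requires only that $H(x)$ be nonempty.

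**Theorem 3.1.** *Let $(D,F)$ be an associate pair for $\{f_i:i\in I\}$, let $\eta>0$, and let $U\subseteq X$ be open. Consider the following statements:*

$$\operatorname{cl}F(x)=\psi_{\rm cl}(x)\quad\text{for each }x\in D\cap U.\tag{3.1}$$

$$\partial F(x)=H(x)\quad\text{for each }x\in D\cap U.\tag{3.2}$$

$$H(x)\neq\varnothing\quad\text{for each }x\in D\cap U\text{ with }\partial F(x)\ne\varnothing.\tag{3.3}$$

(i) *For $x\in D$, one has $\partial F(x)=H(x)$ if and only if every tangent of $F$ at $x$ minorizes $\psi_{\rm cl}$ on $D$. In particular, $\partial F=H$ on $D$ if and only if $F^\cup\le\psi_{\rm cl}$ on $D$.*

(ii) *The implications* (3.1)$\Rightarrow$(3.2)$\Rightarrow$(3.3) *hold.*

*Suppose, in addition, that $X$ is a Banach space and $D\subseteq\operatorname{cl}(\operatorname{dom}F)$.*

(iii) *If $F$ is lsc, then* (3.1) *and* (3.2) *are equivalent.*

(iv) *If $F$ satisfies* (M)*, then* (3.1)*,* (3.2)*, and* (3.3) *are equivalent.*

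*Proof.* (i) By (2.8) and (2.9), $H(x)\subseteq\partial F(x)$. By (2.9), the reverse inclusion is exactly the stated condition on tangents.

(ii) Assume (3.1), and let $a$ be a tangent of $F$ at $x\in D\cap U$. Then $a\le\operatorname{cl}F=\psi_{\rm cl}$ on $D\cap U$, with equality at $x$. So $x$ is a local minimizer of the convex function $\psi_{\rm cl}-a$ on $D$, with value $0$. It is then a global minimizer, and (i) gives (3.2). The second implication is trivial.

(iii) Assume (3.2), and let $y\in D\cap U$. Choose $r>0$ with $y+r\mathbf B\subseteq U$. Define

$$g(x):=\frac{\|x-y\|}{r-\|x-y\|}\quad\text{if }\|x-y\|<r,\qquad g(x):=+\infty\quad\text{otherwise}.$$

The function $g$ is lsc, convex, and continuous on its open domain. Since $y\in\operatorname{cl}(\operatorname{dom}F)$, the sum $F+g$ is proper. By the sum rule, each tangent of $F+g$ has the form $a+b$, where $a$ and $b$ are tangents of $F$ and $g$ at a point of $D\cap U$. We have $a(y)\le\psi_{\rm cl}(y)$ by (i), and $b(y)\le g(y)=0$. Lemma 2.1 now gives

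$$F(y)=(F+g)^\cup(y)\le\psi_{\rm cl}(y).$$

Together with (2.8), this proves (3.1).

(iv) Assume (3.3), and let $y\in D\cap U$. Take $K$ from Proposition 2.5, with $F\le c$ on $K$. There are $s_n\to0$ and $k_n\in K$ such that $F$ is subdifferentiable at $x_n:=(1-s_n)y+s_nk_n$. Since $K$ is bounded, $x_n\to y$. Hence $x_n\in D\cap U$ and $H(x_n)\neq\varnothing$ for large $n$. Evaluating the inequality in (2.9) at $x_n$ itself, and using (2.8), we find

$$F(x_n)\le\psi_{\rm cl}(x_n)\le(1-s_n)\psi_{\rm cl}(y)+s_nc.$$

Letting $n\to\infty$ gives $\operatorname{cl}F(y)\le\psi_{\rm cl}(y)$, and (3.1) follows from (2.8). □

*Remark 3.1.* In [11] the equality $\operatorname{cl}F=\psi_{\rm cl}$ is required on $\operatorname{cl}(L\cap D)$ for all finite-dimensional $L$. This is equivalent to (3.1) with $U=X$. Indeed, each point of $\operatorname{cl}(L\cap D)$ is the endpoint of a segment whose other points lie in $L\cap D$, and an lsc convex function that is finite at those points equals its limit along the segment.

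*Remark 3.2.* The inclusion $D\subseteq\operatorname{cl}(\operatorname{dom}F)$ is automatic for the pair $(\operatorname{dom}\psi,\psi)$. When $U=X$ it is necessary for (3.1), because $\psi_{\rm cl}$ is finite on $D$. In (iii) with $U=X$ it need not be assumed, by (i) and Lemma 2.1. In (iv) it cannot be omitted; see Example 3.2.

We next determine how far necessity can go. Let $\psi$ be a proper convex function with a continuous affine minorant. We say that $\psi$ has the *converse property* if (1.2) implies (1.3) for every family of proper convex functions with supremum $\psi$ and with $\psi_{\rm cl}$ proper.

**Theorem 3.2.** *Let $\psi$ be a proper convex function with a continuous affine minorant on a locally convex space $X$. Then $\psi$ has the converse property if and only if $\psi^\cup=\operatorname{cl}\psi$ on $\operatorname{dom}\psi$.*

*Proof.* Put $D:=\operatorname{dom}\psi$. Sufficiency follows from Theorem 3.1(i) and (2.8). For necessity, suppose that

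$$\psi^\cup(\bar y)<\operatorname{cl}\psi(\bar y)\quad\text{for some }\bar y\in D.\tag{3.4}$$

Choose a continuous affine function $a\le\operatorname{cl}\psi-1$, and put $g:=\max\{\psi^\cup,a\}$. Then $g$ is a proper lsc convex minorant of $\psi$, and $g(\bar y)<\operatorname{cl}\psi(\bar y)$. Let $\mathcal G$ be the set of convex functions $f$ such that $a\le f\le\psi$ on $X$ and $\operatorname{cl}f=a$ on $D$. It suffices to prove that

$$\sup_{f\in\mathcal G}f(x)=\psi(x)\quad\text{for each }x\in X.\tag{3.5}$$

Indeed, the family $\mathcal G\cup\{g\}$ then has supremum $\psi$ and satisfies $\psi_{\rm cl}=g$ on $D$. It satisfies (1.2) by Theorem 3.1(i), while (1.3) fails at $\bar y$.

Suppose first that $\operatorname{aff}D\ne X$, and pick $e\notin\operatorname{span}(D-D)$. Let $f_\pm$ be equal to $\psi$ on $D$, to $a$ on $D\pm(0,\infty)e$, and to $+\infty$ elsewhere. By Lemma 2.2 and (2.2), $f_\pm\in\mathcal G$. Since $\max\{f_+,f_-\}=\psi$, (3.5) holds.

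Now let $\operatorname{aff}D=X$. For $x\notin D$, use $a+\delta_D\in\mathcal G$. If $x\in D\setminus D_y$ for some $y\in D$, use the function equal to $a$ on $D_y$ and to $\psi$ elsewhere. It belongs to $\mathcal G$ by Lemma 2.2 and (2.1).

There remains the case where $x\in D_y$ for every $y\in D$. Then $\operatorname{cone}(D-x)$ is symmetric and hence equals $X$. So $x$ lies in the algebraic interior of $D$, and so does $y_t:=(1-t)\bar y+tx$ for $0<t\le1$. By the Hahn–Banach theorem, at each of these points $\psi$ is touched by an affine minorant, which may be discontinuous.

If all affine minorants of $\psi$ were continuous, we would have

$$\psi(y_t)=\psi^\cup(y_t)\le(1-t)\psi^\cup(\bar y)+t\psi(x),$$

and letting $t\downarrow0$ would contradict (3.4). Thus $\psi$ has a discontinuous affine minorant $b_1$. Let $b_0$ be an affine minorant with $b_0(x)=\psi(x)$. The minorant $b_t:=(1-t)b_0+tb_1$ is continuous for at most one $t\in[0,1]$. For all other $t$ its level sets are dense in $X$, so $\operatorname{cl}\max\{a,b_t\}=a$ and $\max\{a,b_t\}\in\mathcal G$. Since $b_t(x)\to\psi(x)$ as $t\downarrow0$, (3.5) follows. □

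The following corollary shows that neither the Borel majorant nor the closed affine hull can be dropped from (M).

**Corollary 3.3.** *Let $D$ be a nonempty convex subset of a Banach space $X$. Let $\mathcal C(D)$ be the class of proper convex functions that have domain $D$ and a continuous affine minorant.*

(i) *Every $\psi\in\mathcal C(D)$ has the converse property if and only if $D$ is finite dimensional.*

(ii) *Suppose that $D$ is closed. Then every Borel $\psi\in\mathcal C(D)$ has the converse property if and only if $\operatorname{aff}D$ is closed.*

*Proof.* In both parts the stated condition gives (M), so sufficiency follows from Theorem 3.1(iv).

For necessity, the criterion of Theorem 3.2 is invariant under translation, so we may assume that $0\in D$. Put $Y:=\operatorname{span}D$. Suppose that we have found $y\in D$, a linear functional $\ell$ on $Y$, and a sequence $(u_n)$ such that

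$$u_n\in\operatorname{cone}(D-y),\qquad u_n\to0,\qquad\ell(u_n)=-1.\tag{3.6}$$

Let $\psi$ be equal to $e^\ell$ on $D_y$, to $e^\ell+1$ on $D\setminus D_y$, and to $+\infty$ elsewhere. By Lemma 2.2, $\psi\in\mathcal C(D)$ and $\operatorname{cl}\psi<\psi$ on $D\setminus D_y$. So $\psi$ has no subgradient there.

If $x\in D_y$, then $x+tu_n\in D_y$ for small $t>0$. Any $x^*\in\partial\psi(x)$ would therefore satisfy $\langle x^*,u_n\rangle\le-e^{\ell(x)}$ for all $n$, contrary to $u_n\to0$. Thus $\psi^\cup\equiv-\infty$, and $\psi$ fails the converse property by Theorem 3.2. It remains to arrange (3.6).

(i) Let $D$ be infinite dimensional. Take $y=0$ and linearly independent vectors $u_n\in D$, scaled so that $u_n\to0$. Define $\ell$ by linear extension.

(ii) Let $D$ be closed and $Y$ not closed. Put $C:=D\cap\mathbf B$ and $Z:=\operatorname{cl}Y$. On $Z^*$ consider the norm

$$|z^*|:=\sup_{k\in C}|\langle z^*,k\rangle|\le\|z^*\|.$$

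If this norm were complete, it would be equivalent to the dual norm by the open mapping theorem. The bipolar theorem would then make $\operatorname{cl}(C-C)$ a neighborhood of $0$ in $Z$, contrary to Lemma 2.3. Hence there is a $|\cdot|$-Cauchy sequence in $Z^*$ that has no limit in that norm.

This sequence converges pointwise on $Y$ to a linear functional $\ell$, which must be discontinuous. The convergence is uniform on each set $D\cap n\mathbf B\subseteq nC$, so $\ell|_D$ is continuous. Choose $u_n\in Y$ with $u_n\to0$ and $\ell(u_n)=-1$. Write $u_n=\beta_n(k_n-k_n')$ with $\beta_n>0$ and $k_n,k_n'\in C$, and put $y:=\sum_{n\ge1}2^{-n}k_n'\in C$. Then $y+2^{-n}(k_n-k'_n)\in C$, so (3.6) holds.

Finally, $D_y=\bigcup_{n\ge1}\big((1-\frac1n)D+\frac1ny\big)$ is an $F_\sigma$ set. Therefore $\psi$ is Borel. □

For countable families, Lemma 2.4 also gives a case in which the closure condition is automatic.

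**Corollary 3.4.** *Let $X$ be a Banach space and let $I$ be countable. Suppose that $\psi$ has a real-valued Borel majorant on a closed convex set $C$ with $\operatorname{aff}C=X$. Then* (1.1) *and* (1.2) *hold.*

*Proof.* We may take $I=\mathbb N$, repeating functions if necessary, and assume that Lemma 2.4 applies to $F=\psi$ with $Y=X$. Let $y\in X$ and $r\in\mathbb R$ satisfy $\psi_{\rm cl}(y)<r$. Let $\delta>0$, and write $\delta=\sum_i\delta_i$ with all $\delta_i>0$.

For each $i$ choose $y_i$ with $\|y_i-y\|\le\rho\delta_i$ and $f_i(y_i)<r$. Using (V3) recursively, write $y_i-y=\delta_i(Tv_i-Tv_i')$, where $v_i,v_i'\in V$ and the supports of the $v_i$ are nondecreasing. Then, for every $i$,

$$z_\delta:=\frac{y+\sum_j\delta_jTv_j}{1+\delta}=\frac{y_i+\delta_iTv_i'+\sum_{j\ne i}\delta_jTv_j}{1+\delta}.$$

By (V1), (V2), and $f_i\le\psi$, we get $f_i(z_\delta)\le(r+\delta c)/(1+\delta)$ for every $i$. The same bound therefore holds for $\psi(z_\delta)$. Since $z_\delta\to y$ as $\delta\downarrow0$, it follows that $\operatorname{cl}\psi(y)\le r$. This proves (1.1), and (1.2) follows from Theorem 3.1(ii). □

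We close with two explicit counterexamples to the Banach space assertion of [11, Theorem 3.1]. The first uses the pair $(\operatorname{dom}\psi,\psi)$. The second uses $(\operatorname{dom}\psi_{\rm cl},\psi)$ and lives in the plane.

*Example 3.1.* Let $X$ be any infinite-dimensional locally convex space. Choose linearly independent vectors $e_0,e_1,\ldots$ and $\xi\in X^*$ with $\langle\xi,e_1\rangle=1$. Let $Q$ be the convex cone generated by $e_1,e_2,\ldots$. For $x\in Q$, let $n(x)$ be the largest index with a positive coefficient in $x$, with $n(0):=0$.

At an inner point of a segment in $Q$, $n$ equals the larger of its two endpoint values. So $2^{-n(\cdot)}$ is convex on $Q$, and so is

$$\psi(x):=\max\{0,\ 2^{-n(x)}+\langle\xi,x\rangle-1\}.$$

Put $\psi:=+\infty$ off $Q$. Let $f_\pm$ be equal to $\psi$ on $Q$, to $0$ on $Q\pm(0,\infty)e_0$, and to $+\infty$ elsewhere. By Lemma 2.2 these functions are convex, their maximum is $\psi$, and $\psi_{\rm cl}=0$ on $Q$.

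Evaluating $\psi$ at $x+te_m$, and letting $t\downarrow0$ and then $m\to\infty$, shows that

$$\operatorname{cl}\psi(x)=\max\{0,\langle\xi,x\rangle-1\}\quad\text{for each }x\in Q.$$

Hence (1.3) fails at $2e_1$.

On the other hand, if $\partial\psi(x)\ne\varnothing$, then $\psi(x)=\operatorname{cl}\psi(x)$, which forces $\psi(x)=0$ and $\langle\xi,x\rangle<1$. A tangent at $x$ thus vanishes at $x$ and is nonpositive near $x$ in $Q$. It is therefore nonpositive on all of $Q$. By Theorem 3.1(i), (1.2) holds. The formula is not vacuous here, since $0\in\partial\psi(0)$.

*Example 3.2.* In $X=\mathbb R^2$, let $R:=(0,\infty)\times\{0\}$, and let $f_\pm$ be the indicator functions of the convex sets $R\cup\{(t_1,t_2):\pm t_2>0\}$. Then $\psi=\delta_R$ and $\psi_{\rm cl}=\delta_D$, where $D:=\mathbb R\times\{0\}$. The pair $(D,\psi)$ is an associate pair, and $\psi$ satisfies (M). Every tangent of $\psi$ vanishes on $D$, so (3.2) holds with $U=X$. However, (3.1) fails at $(-1,0)$.

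## 4. Conclusions

Formula (1.2) tests the closure condition only against the tangents of $\psi$. It implies (1.3) for all families with supremum $\psi$ exactly when those tangents recover $\operatorname{cl}\psi$ on $\operatorname{dom}\psi$. Completeness of $X$ alone does not ensure this. In a Banach space it is ensured by lower semicontinuity and, as shown here, by condition (M). Under (M), nonemptiness of the right-hand side of (1.2) at the points of subdifferentiability already forces the full formula.

Corollary 3.3 identifies the closed domains on which necessity holds for all Borel functions. One case remains open. We do not know whether a Borel function $\psi\in\mathcal C(D)$ has the converse property when $\operatorname{aff}D$ is closed but $D$ contains no closed convex set with the same affine hull.
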